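\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Much Can Switching Delay Distributed Averaging? A Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time distributed averaging over an undirected network whose
topology is switched by an adversary. On a fixed topology, the disagreement
accumulated from a given initial state is an effective resistance. We determine
how far switching can exceed this value. If all the Laplacians lie between $L$
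and $KL$, where $K>1$ is fixed and $L$ has condition number at most $\kappa$, the
worst-case factor over all such networks and initial states is of exact order
$\kappa^{\gamma}$, with $\gamma=(\sqrt K-1)^2/(\sqrt K+1)^2$. We then consider an
adversary who breaks at most $\ell$ links at a time, in networks where no static
attack removes more than a fraction $\theta\le 1/2$ of the power dissipated by
any state. For large $\kappa$, the worst-case loss of static attacks, and of the
strategy that ranks links by power dissipation, is $\kappa^{\Theta(\theta^2)}$.
Here the worst case is taken over networks, initial states, and budgets $\ell$.
\end{abstract}

\section{Introduction}
In distributed averaging, agents reach agreement by moving their values toward
those of their neighbors. When the communication graph is fixed, the performance
of this process is described by the theory of electrical networks. The total
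squared disagreement over time is proportional to the energy needed to route the
initial imbalance as an electrical current. For an imbalance between two nodes,
this energy is their effective resistance. Resistances are therefore a standard
objective in network design \cite{GBS}.

Links, however, may be jammed, and a jammer may move. Khanafer and Ba\c{s}ar
\cite{KB} studied an adversary who breaks at most $\ell$ links at each instant.
They proposed a potential-theoretic strategy, which breaks the links that
dissipate the most power. Etesami \cite{Etesami} gave a counterexample to its
optimality. He also studied the static problem, in which the links are chosen once
and for all, and related it to effective resistance interdiction. A gap between
static and moving attacks is not surprising when an attack can nearly disconnect
the graph. The case that matters to a designer is that of a network already known
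to withstand every static attack, from every initial state. This leads to the
following question: \emph{if all the topologies available to the adversary are
electrically comparable, how much can he gain by switching among them?}

The standard estimate for switching topologies \cite{OM} uses the smallest
algebraic connectivity. It is exact for the worst initial state of a given norm.
For a given initial state, it bounds the gain only by the condition number
$\kappa$ of the Laplacian, and we are not aware of a better bound in the
literature. The closest results come from parabolic equations. Fackler
\cite{Fackler} showed that evolution equations governed by comparable symmetric
forms can fail to have the regularity of the time-invariant case. Some regularity
beyond the energy estimate always survives \cite{ABES}, but that result does not
identify a sharp exponent. In one dimension, a time-dependent diffusivity can
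concentrate a diffusion in ways that a static one cannot \cite{FK,GPZ}.

The contributions of this paper are as follows. For Laplacians between $L$ and
$KL$, we exhibit a common Lyapunov function, which is a geometric mean of the
disagreement and the electrical energy. It bounds the gain from switching by
$4K\kappa^{\gamma}$, where
\begin{equation}\label{eq:gamma}
\gamma=\gamma(K):=\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^2 .
\end{equation}
For example, topologies within a factor $4$ of a reference can gain only a
constant times $\kappa^{1/9}$. For every $K>1$, we construct switching networks
that attain the order $\kappa^\gamma$; their size is not bounded here. The same
exponent gives the worst-case decay $t^{\gamma-1}$ of the dissipated power, in
place of the static $t^{-1}$. Finally, we return to the adversary of \cite{KB}.
Suppose that static attacks remove at most a fraction $\theta\le1/2$ of the
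dissipated power. We show that static and ranking strategies are optimal up to a
bounded factor, uniformly over networks and budgets, if and only if
$\theta^2\ln\kappa$ stays bounded.

Section \ref{sec:form} describes the model. Section \ref{sec:price} determines the
price of switching and gives an example. Section \ref{sec:cond} treats the
link-breaking adversary, and Section \ref{sec:concl} concludes. The Appendix
contains one longer proof and three technical results.

\subsection*{Notation and Terminology}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $X\preceq Y$ when
$Y-X$ is positive semidefinite. Let $\mH\subset\real^n$ be the subspace of vectors
with zero sum. A Laplacian is a symmetric matrix with zero row sums and
nonpositive off-diagonal entries. We regard Laplacians as operators on $\mH$, and
inverses and square roots are taken there. For a connected graph, $\lambda_2$ and
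$\lambda_n$ are the extreme eigenvalues on $\mH$, and
$\kappa(L)=\lambda_n/\lambda_2$. A \emph{signal} is a piecewise constant function
of time with finitely many switches on bounded intervals.

\section{Problem Formulation}\label{sec:form}
Consider $n$ nodes that follow the dynamics
\begin{equation}\label{eq:sys}
\dot x(t)=-L(t)x(t),\qquad x(0)=x_0,
\end{equation}
where $L(t)$ is the Laplacian in force at time $t$. The average is conserved, so
we take $x_0\in\mH\setminus\{0\}$. The utility of the adversary is
\[
J=\frac12\int_0^\infty\|x(t)\|^2dt .
\]
This is the functional of \cite{KB} with unit weighting factor and infinite
horizon. We compare the topologies with a reference Laplacian $L$ of a connected
graph.

\begin{assumption}\label{as:K}
There is $K>1$ such that $L\preceq L(t)\preceq KL$ for all $t$.
\end{assumption}

Define the disagreement, the electrical energy, and the dissipated power by
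\[
D(x)=\|x\|^2,\qquad R(x)=x^TL^{-1}x,\qquad P(x)=x^TLx .
\]
If $L(t)\equiv L'$, then $J=\frac14x_0^T(L')^{-1}x_0$. Hence the best static
choice under Assumption \ref{as:K} is $L'=L$, with utility $R(x_0)/4$.

\begin{definition}[Price of Switching]
For $K>1$ and $\kappa\ge1$, let $\mS(K,\kappa)$ be the supremum of $4J/R(x_0)$
over all $n$, all $L$ with $\kappa(L)\le\kappa$, all Laplacian signals satisfying
Assumption \ref{as:K}, and all $x_0$.
\end{definition}

The adversary of \cite{KB} acts on a simple connected graph
$(\mathcal N,\mathcal E)$ with weights $a_{ij}>0$. His action set is
$U=\{u\in\{0,1\}^{\mathcal E}:\|u\|_1\le\ell\}$. The action $u$ produces the
Laplacian $L_u$ given by
\[
x^TL_ux=\sum_{\{i,j\}\in\mathcal E}(1-u_{ij})a_{ij}(x_i-x_j)^2 ,
\]
so $L_0$ is the Laplacian of the intact network. A \emph{strategy} is a signal
with values in $U$. A \emph{relaxed strategy} is a measurable function with values
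in the convex hull of $U$. It is a \emph{ranking strategy} if, at almost every
time, it maximizes the removed power $\sum u_{ij}a_{ij}(x_i-x_j)^2$. This covers
the potential-theoretic rule of \cite{KB} with any treatment of ties.

\begin{definition}[Static Vulnerability]
The static vulnerability of a network with budget $\ell$ is the least $\theta$
such that $L_u\succeq(1-\theta)L_0$ for all $u\in U$.
\end{definition}

\begin{remark}\label{rem:theta}
(Potential-Theoretic Meaning) For $\theta<1$, the number $1/(1-\theta)$ is the
largest factor by which a static attack can increase $J$, over all initial states.
When $\ell=1$, $\theta$ is the largest product of the weight of a link and its
effective resistance. Every relaxed strategy satisfies Assumption \ref{as:K} with
$L=(1-\theta)L_0$ and $K=1/(1-\theta)$.
\end{remark}

\section{The Price of Switching}\label{sec:price}

\subsection{The Upper Bound}
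The energy $R$ decreases along the reference dynamics, but it can increase under
switching. The next theorem shows that a fixed power of $D$ compensates for this
increase. Let
\[
Q(x)=D(x)^{\gamma}R(x)^{1-\gamma},
\]
with $\gamma$ as in \eqref{eq:gamma}.

\begin{theorem}\label{thm:upper}
Let $x$ be a locally absolutely continuous solution of \eqref{eq:sys}, where the
$L(t)$ are symmetric matrices, not necessarily Laplacians, that satisfy Assumption
\ref{as:K}. Then $Q(x(t))$ is nonincreasing, and
\begin{equation}\label{eq:decay}
D(x(t))\le Q(x_0)\,t^{\gamma-1},\qquad t>0 .
\end{equation}
Moreover, with $\kappa=\kappa(L)$,
\begin{equation}\label{eq:J}
\frac{\kappa^{-\gamma}}{8K}R(x_0)\;\le\; J\;\le\; K\lambda_2^{-\gamma}Q(x_0)
\;\le\; K\kappa^{\gamma}R(x_0).
\end{equation}
\end{theorem}

\begin{proof}
We first compute the derivative of a general homogeneous function of $D$ and $R$,
and then make three choices of this function. The state never vanishes, since
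$\|\dot x\|\le K\lambda_n\|x\|$. At a time where \eqref{eq:sys} holds, put
\[
\phi=L^{-1/2}x,\qquad y=L^{1/2}x,\qquad A=L^{-1/2}L(t)L^{-1/2}.
\]
Then $I\preceq A\preceq KI$, $R=\|\phi\|^2$, $D=\ip{\phi}{y}$,
$\dot R=-2\ip{\phi}{Ay}$, and $\dot D=-2\ip{y}{Ay}$. We can write
$y=(D/R)(\phi+z)$ with $\ip{\phi}{z}=0$.

Wielandt's inequality \cite[Sec.~7.4]{HJ} states that, for orthogonal vectors
$\phi,z$ and $I\preceq A\preceq KI$,
\[
|\ip{\phi}{Az}|\le\delta\sqrt{\ip{\phi}{A\phi}\ip{z}{Az}},\qquad
\delta:=\frac{K-1}{K+1}.
\]
By \eqref{eq:gamma}, we have $\delta=2\sqrt\gamma/(1+\gamma)$. Hence there are
$\alpha\in[1,K]$, $\zeta\ge0$, and $|\rho|\le\delta$ such that
$\ip{\phi}{A\phi}=\alpha R$, $\ip{z}{Az}=\alpha R\zeta^2$, and
$\ip{\phi}{Az}=\alpha R\rho\zeta$. In these terms,
\[
\dot R=-2\alpha D(1+\rho\zeta),\qquad
\dot D=-2\alpha\frac{D^2}{R}(1+2\rho\zeta+\zeta^2).
\]
Let $r=D/(\lambda_2R)$, which lies in $[1,\kappa]$. For any smooth function $g$,
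the chain rule gives
\begin{equation}\label{eq:master}
\frac{d}{dt}\big(R\,g(r)\big)=-2\alpha D\,\Xi_g,\qquad
\Xi_g:=g+(g+rg')\rho\zeta+rg'\zeta^2 .
\end{equation}

First take $g=r^\gamma$, so that $Rg=\lambda_2^{-\gamma}Q$. Then
$\Xi_g\ge r^\gamma(1-\sqrt\gamma\,\zeta)^2\ge0$, and $Q$ is nonincreasing. We
deduce \eqref{eq:decay} by the argument of Nash \cite{Nash}. The Cauchy--Schwarz
inequality gives $\dot D\le-2P\le-2D^2/R$. With $\nu=1/(1-\gamma)$, it follows that
\[
\frac{d}{dt}D^{-\nu}\ge\frac{2\nu D^{1-\nu}}{R}=2\nu Q^{-\nu}\ge Q(x_0)^{-\nu},
\]
and integration yields \eqref{eq:decay}.

Next take $g=h-m$, where $h=2r^\gamma/(1-\gamma)^2$ and $m=(1+\gamma)/(1-\gamma)$.
This function is positive for $r\ge1$. Minimizing over $\zeta$, we obtain
\[
\Xi_g\ge h-m-\frac{\delta^2\big((1+\gamma)h-m\big)^2}{4\gamma h}
=1-\frac1{(1-\gamma)^2h}\ge\frac12 .
\]
Thus $\frac{d}{dt}(Rg)\le-D$, and so
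$2J\le2(1-\gamma)^{-2}\lambda_2^{-\gamma}Q(x_0)$. Since
$1-\gamma=4\sqrt K/(\sqrt K+1)^2\ge K^{-1/2}$ and $D\le\lambda_nR$, the upper
bounds in \eqref{eq:J} follow.

Finally take $g=r^{-\gamma}$. Then
$\Xi_g\le r^{-\gamma}(1+2\sqrt\gamma\,\zeta-\gamma\zeta^2)\le2$, so
$\frac{d}{dt}(Rg)\ge-4KD$. Because $x(t)\to0$, integration gives
$8KJ\ge\kappa^{-\gamma}R(x_0)$.
\end{proof}

\subsection{The Matching Lower Bound}
The proof above uses neither the sign pattern of a Laplacian nor the maximum
principle for averaging. The next theorem shows that these cannot improve the
exponent.

\begin{theorem}\label{thm:sharp}
For every $K>1$ there is $c_K>0$ such that
\[
c_K\,\kappa^{\gamma(K)}\le\mS(K,\kappa)\le4K\kappa^{\gamma(K)}
\qquad\text{for all }\kappa\ge1 .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. A constant signal on a complete graph
gives $\mS\ge1$, so we may assume that $\kappa$ is large. Put $\Lambda=\kappa/K$.
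Below, $c$ and $C$ denote positive constants that depend only on $K$. The proof
has three steps:
\begin{enumerate}
\item Constructing a slowly decaying trajectory of a system with symmetric
matrices.
\item Embedding this system in an averaging process on Gaussian space.
\item Replacing Gaussian space by a finite graph.
\end{enumerate}

\emph{Step 1.} Let $s=\sqrt K$, $t_0=2/(\gamma^2\Lambda)$, and
$t_1=\gamma/(2(s-1))$. Assume that $\Lambda\ge2$ and $t_0\le t_1/2$. We seek a
trajectory of the form
\begin{equation}\label{eq:ansatz}
\phi(t)=(t+t_0)^\gamma e^{-st\Sigma}\xi,\qquad t\in[t_0,t_1],
\end{equation}
where $\xi\in\real^d$ and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with
$\sigma_i\in[1,\Lambda]$. Put $h=\gamma/(t+t_0)$, $y=\Sigma\phi$, and
$w=-\dot\phi=sy-h\phi$. By Lemma \ref{lem:reflect} in the Appendix, we can write
$w=Ay$ with $I\preceq A\preceq KI$ provided that $\ip{w-y}{w-Ky}\le0$. This
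condition reads
\begin{equation}\label{eq:cond}
\sum_i\xi_i^2e^{-2st\sigma_i}q_h(\sigma_i)\le0,
\end{equation}
where
\[
q_h(\sigma)=\big(h-(s-1)\sigma\big)\big(h+s(s-1)\sigma\big)
=h^2+(s-1)^2h\sigma-s(s-1)^2\sigma^2 .
\]

To satisfy it, consider a random variable $X>0$ with density proportional to
$\sigma^{\gamma-1}e^{-2st\sigma}$. Its moments are
$\Ex X^j=\gamma(\gamma+1)\cdots(\gamma+j-1)/(2st)^j$. Therefore,
\[
\Ex\,q_{\gamma/t}(X)
=\frac{\gamma}{t^2}\left(\gamma-\frac{(s-1)^2(1-\gamma)}{4s}\right)=0,
\]
where the last equality is \eqref{eq:gamma}. Since $h<\gamma/t$ and $t\ge t_0$,
\[
\Ex\,q_h(X)\le h^2-\frac{\gamma^2}{t^2}\le-\frac{\gamma^2t_0}{2t^3}
=-\frac1{\Lambda t^3}.
\]
We now restrict $X$ to $[1,\Lambda]$. For $t\le t_1$ we have $h\ge s-1$, so
$q_h\ge0$ on $(0,1)$. For the upper tail,
\[
\Ex\big[q_h(X);\,X>\Lambda\big]\ge-\frac{s^3\,\Ex X^3}{\Lambda}
\ge-\frac{3}{4\Lambda t^3}.
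\]
It follows that
\[
\int_1^\Lambda q_h(\sigma)e^{-2st\sigma}\sigma^{\gamma-1}d\sigma<0
\qquad\text{for all }t\in[t_0,t_1].
\]
This integral is continuous in $t$, and its Riemann sums converge uniformly in
$t$. Let the $\sigma_i$ form a sufficiently fine grid in $[1,\Lambda]$, and let
$\xi_i^2$ be $\sigma_i^{\gamma-1}$ times the mesh. Then \eqref{eq:cond} holds on
all of $[t_0,t_1]$, and
\[
\|\phi(t_0)\|^2\le Ct_0^{2\gamma}\Lambda^\gamma\le C\Lambda^{-\gamma},\qquad
\|\Sigma^{1/2}\phi(t_1)\|^2\ge
\frac{t_1^{2\gamma}}{2}\int_1^2\sigma^\gamma e^{-2st_1\sigma}d\sigma\ge c .
\]
Because $\ip{w-\frac{K+1}{2}y}{y}<0$, Lemma \ref{lem:reflect} provides a
continuous choice of $A(t)$. The vector $v=\Sigma^{1/2}\phi$ solves
$\dot v=-B(t)v$, where $B=\Sigma^{1/2}A\Sigma^{1/2}$. We shift the time origin to
$t_0$ and sample $B$ on a fine time grid. This gives a signal on $[0,T]$,
$T=t_1-t_0$, and a solution $v$ such that
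\begin{equation}\label{eq:abstract}
\Sigma\preceq B(t)\preceq K\Sigma,\qquad
\|v(T)\|^2\ge c\Lambda^\gamma\,v(0)^T\Sigma^{-1}v(0)>0 .
\end{equation}

\emph{Step 2.} We use second quantization \cite[Ch.~4]{Janson}. Let $\mu$ be the
standard Gaussian measure on $\real^d$. For a symmetric matrix
$0\preceq M\preceq I$, the Mehler operator
\[
(\Gamma_MF)(z)=\int F\big(Mz+(I-M^2)^{1/2}z'\big)\,\mu(dz')
\]
is self-adjoint on $L^2(\mu)$, preserves positivity, and fixes constants. The
space $L^2(\mu)$ is the orthogonal sum of the spaces of Hermite polynomials of
degree $j\ge0$. The $j$-th space is identified with the symmetric $j$-tensors, and
$\Gamma_M$ acts on it as $M^{\otimes j}$.

For $0\preceq B\preceq\kappa I$, define
\[
N(B)=\kappa\,(I-\Gamma_{I-B/\kappa}).
\]
Then $0\preceq N(B)\preceq\kappa I$, and $N(B)$ maps the linear function
$z\mapsto\ip{v}{z}$ to $z\mapsto\ip{Bv}{z}$. The map $N$ preserves the order
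$\preceq$, because tensor powers preserve the order of positive semidefinite
matrices.

For $0\le a\le K$, the operators $N(a\Sigma)$ are all diagonal in the basis of
products of Hermite polynomials. On a nonconstant basis element, the eigenvalue
has the form
\[
f(a)=\kappa\Big(1-\prod_{l=1}^j\big(1-a\sigma_{i_l}/\kappa\big)\Big),\qquad j\ge1 .
\]
A product of nonnegative decreasing affine functions is convex. Thus $f$ is
concave with $f(0)=0$, which gives $f(K)\le Kf(1)$. Also, $f(1)\ge1$. We conclude
that $N(\Sigma)\succeq I$ on functions of mean zero, and that
\begin{equation}\label{eq:quant}
N(\Sigma)\preceq N(B(t))\preceq N(K\Sigma)\preceq K\,N(\Sigma).
\end{equation}

\emph{Step 3.} Divide each coordinate axis into $2^k$ intervals of equal Gaussian
measure. This partitions $\real^d$ into $n=2^{kd}$ cells of measure $1/n$. Let
$\Pi$ be the orthogonal projection onto the functions that are constant on cells.
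We identify its range with $\real^n$ through the normalized indicators of the
cells, and set
\[
L=\Pi N(\Sigma)\Pi,\qquad L(t)=\Pi N(B(t))\Pi .
\]
These matrices are symmetric and annihilate constants. Their off-diagonal entries
are nonpositive, because $\Gamma_M$ preserves positivity. They are therefore
Laplacians, of norm at most $\kappa$. By Step 2, Assumption \ref{as:K} holds and
$\lambda_2\ge1$, so that $\kappa(L)\le\kappa$.

Let $F(z)=\ip{v(0)}{z}$ and $x_0=\Pi F$. Then
\[
R(x_0)=\sup_{G=\Pi G}\big(2\ip{F}{G}-\ip{G}{N(\Sigma)G}\big)
\le v(0)^T\Sigma^{-1}v(0),
\]
since the right side is the supremum over all $G\in L^2(\mu)$. As $k\to\infty$,
$\Pi$ converges strongly to the identity. The operators are uniformly bounded and
the signal has finitely many pieces, so the products of their exponentials
converge strongly as well. Hence $\|x(T)\|\to\|v(T)\|$. For large $k$,
\eqref{eq:abstract} gives
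\begin{equation}\label{eq:final}
\|x(T)\|^2\ge c\,\kappa^\gamma R(x_0).
\end{equation}
Set $L(t)=L$ after time $T$. Since $\|x\|$ is nonincreasing and $T\ge t_1/2$, we
obtain $J\ge\frac T2\|x(T)\|^2\ge c\kappa^\gamma R(x_0)$.
\end{proof}

\begin{remark}
(Realization by Link Breaking) The above signal can be produced by a jammer who
selects from a prescribed menu of link sets in one simple graph. Label its
topologies by $j\in\mathbb Z_m$, and replace each node $i$ by copies $(i,k)$,
$k\in\mathbb Z_m$. For each link $\{i,i'\}$, $i<i'$, of topology $j$, join $(i,k)$
to $(i',k+j)$ with the same weight. Join the copies of each node by a clique with
weights $\Omega/m$, where $\Omega=2\kappa/(K-1)$. The $j$-th action breaks the
links that come from all the other topologies. On vectors that are constant on
each clique, we recover the original dynamics. On the orthogonal complement, the
spectrum lies in $[\Omega,\Omega+2\kappa]=[\Omega,K\Omega]$. Thus the menu retains
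the ratio $K$, and the condition number changes by a factor bounded in terms of
$K$. The intact graph is not on this menu.
\end{remark}

\subsection{From Disagreement to Power Dissipation}
On a fixed network, $P(x(t))\le\|x_0\|^2/(2et)$, regardless of the size and
connectivity of the graph. The next theorem gives the corresponding rate under
switching.

\begin{theorem}\label{thm:power}
For every signal satisfying Assumption \ref{as:K} with $\lambda_n\le1$,
\[
P(x(t))\le t^{\gamma-1}\|x_0\|^2,\qquad t>0 .
\]
For each $K>1$ and all sufficiently large $t$, some Laplacian signal and initial
state, depending on $t$, attain this bound up to a factor that depends only on
$K$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the transition matrix over $[0,t]$. Since $Q\le R$ when
$\lambda_n\le1$, \eqref{eq:decay} gives $\|\Phi L^{1/2}\|^2\le t^{\gamma-1}$. The
time-reversed signal has transition matrix $\Phi^T$. Applying the same bound to it
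yields $\|L^{1/2}\Phi\|^2\le t^{\gamma-1}$, which is the first claim.

For the second claim, divide all the weights in the proof of Theorem
\ref{thm:sharp} by $\kappa$. The horizon becomes
$t=\kappa T=\kappa t_1-2K/\gamma^2$, which takes every large value as $\kappa$
varies. Inequality \eqref{eq:final} becomes
$\|\Phi L^{1/2}\|^2\ge c\kappa^{\gamma-1}\ge c't^{\gamma-1}$. Reversing the signal
completes the proof.
\end{proof}

\begin{remark}
(Variable-Metric Gradient Flows) In the variable $\phi$, the dynamics read
$\dot\phi=-A(t)\nabla f(\phi)$, where $f(\phi)=\frac12\phi^TL\phi$. Thus
\eqref{eq:decay} and \eqref{eq:abstract} also apply to gradient flow on positive
definite quadratics with a time-varying preconditioner
$I\preceq A(t)\preceq KI$. For $\|L\|\le1$ and $\|\phi(0)\|\le1$, the worst value
of $f(\phi(t))$ over all dimensions has exact order $t^{\gamma-1}$ as
$t\to\infty$.
\end{remark}

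\subsection{An Illustrative Example}
This example shows the mechanism in its simplest form. One broken link at a time
suffices when $K$ is a large constant. Here, and only here, we allow parallel
links.

Take nodes $0,\dots,p$, with $p\ge2$ and $K\ge2$. Join $j-1$ and $j$ by a pair of
links with weights $K^{j-1}$ and $K^j-K^{j-1}$. For $\ell=1$, the static
vulnerability is $1-1/K$. If $a_j$ is the unbroken weight of pair $j$, the
differences $y_j=x_j-x_{j-1}$ satisfy
\[
\dot y_j=a_{j-1}y_{j-1}-2a_jy_j+a_{j+1}y_{j+1},\qquad a_0=a_{p+1}=0,
\]
and nonnegative differences remain nonnegative. Start from $g\in\mH$ with $y_1=1$
and all other differences zero, so that $\|g\|\le1$. For $j=1,\dots,p-1$, break
the heavier link of pair $j+1$ for a time $1/(2K^j)$. During this stage
$a_j=a_{j+1}=K^j$. With time measured from its start,
\[
y_{j+1}(t)\ge K^jt\,e^{-2K^jt}y_j(0).
\]
Each stage therefore passes at least a fraction $1/(2e)$ of the potential
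difference to a pair whose conductance is $K$ times larger. The final state
dissipates a power $E\ge K^p(2e)^{-2(p-1)}$ in the intact network.

Now run the stages in reverse order. By Lemma \ref{lem:reverse}, there is an $x_0$
with $x_0^TL_0^{-1}x_0=E$ whose trajectory has norm at least $E$ for a time at
least $1/(2K)$. This attack earns $J\ge E^2/(4K)$, while every static attack earns
at most $KE/4$. The ratio is at least $K^{-1}(K/4e^2)^{p-1}$. For $K=100$, it
exceeds $3^{p-1}/100$.

\section{A Condition for the Near-Optimality of Potential-Theoretic
Strategies}\label{sec:cond}
The example needs a large static vulnerability, and Theorem \ref{thm:sharp} uses a
specially chosen family of topologies. We now consider the adversary who may break
any $\ell$ links, in a network whose static vulnerability is arbitrarily small.

\begin{theorem}\label{thm:links}
Let $0<\theta\le1/2$ and $\kappa\ge1$. Consider simple weighted graphs with
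$\kappa(L_0)\le\kappa$, together with budgets $\ell$ for which the static
vulnerability is at most $\theta$.
\begin{enumerate}
\item[(i)] For every such network, every $x_0$, and all relaxed strategies $u,u'$,
\[
J(u)\le16\,\kappa^{\theta^2/8}J(0),\qquad J(u)\le32\,\kappa^{\theta^2/4}J(u').
\]
\item[(ii)] There is an absolute constant $c>0$ with the following property. If
$\kappa\ge(32/\theta)^{13}$, there exist such a network with $n\le\kappa^{3/13}$
nodes and budget $\ell=n^{1/3}$, an initial state, and a strategy $u$ with
finitely many switches, for which
\[
J(u)\ge c\,\kappa^{c\theta^2}J(u')
\]
whenever $u'$ is a static strategy or a ranking strategy.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply \eqref{eq:J} with $L$ and $K\le2$ as in Remark \ref{rem:theta}.
Here $R(x_0)=4KJ(0)$ and
\[
\gamma=\frac{\theta^2}{(1+\sqrt{1-\theta})^4}\le\frac{\theta^2}{8}.
\]
We obtain $J(u)\le4K^2\kappa^\gamma J(0)$ and $J(u)\le8K^2\kappa^{2\gamma}J(u')$.
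Part (ii) is proved in the Appendix.
\end{proof}

The hypothesis of (ii) holds as soon as $\theta^2\ln\kappa$ exceeds an absolute
constant. Hence, over any set of pairs $(\theta,\kappa)$ with $\theta\le1/2$, the
worst-case loss of static and ranking strategies is bounded if and only if
$\theta^2\ln\kappa$ is bounded. In the bounded regime the reason is that no attack
changes $J$ by more than a bounded factor. Outside it, a network can withstand
both kinds of potential-theoretic attack and still be far more vulnerable to a
moving jammer.

\begin{remark}
(Dwell Time) Suppose, as in \cite{KB}, that consecutive switches are at least
$\tau$ apart. On an interval where $L(t)=L'$, the derivative of $x^T(L')^{-1}x$ is
$-2D$, and $R/K\le x^T(L')^{-1}x\le R$. There are at most two such intervals in
$(0,\tau)$. Hence $R(x(\tau))\le K^2R(x_0)$ and
$\tau D(x(\tau))\le\int_0^\tau D\,dt\le KR(x_0)$. Applying \eqref{eq:J} from time
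$\tau$ gives
\[
J\le K^3\big(1+(\lambda_2\tau)^{-\gamma}\big)R(x_0).
\]
A prescribed dwell time thus allows $\kappa$ to be replaced by
$1+1/(\lambda_2\tau)$ in the upper bound, at the cost of a constant depending on
$K$.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have measured how far the potential-theoretic description of averaging extends
to a switching network. For Laplacians between $L$ and $KL$, the worst-case gain
from switching has order $\kappa^{\gamma(K)}$, and the same exponent governs the
decay of the dissipated power. For an adversary with a link budget and static
vulnerability $\theta\le1/2$, the worst-case exponent is of order $\theta^2$.

Three questions remain open. We have determined the exponent for the budgeted
adversary only up to an absolute constant factor. The budget in Theorem
\ref{thm:links}(ii) grows with the network, and we do not know whether a single
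link suffices when $\theta$ is small. It would also be useful to know how many
nodes are needed to attain the exponent $\gamma(K)$.

\appendix

\subsection{Proof of Theorem \ref{thm:links}(ii)}
We build a network that imitates the ring of Lemma \ref{lem:ring} below. We then
bound the utilities of the moving attack, the static attacks, and the ranking
strategies in turn.

Let $N$ be the largest integer for which $p=4\cdot8^N$ satisfies
$p^{13}\le\kappa$. Then $N\ge1$ and $p>\kappa^{1/13}/8\ge4/\theta$. Put
\[
\epsilon=\theta/24,\qquad M=p^2,\qquad\Omega=6p^2,\qquad\ell=p,\qquad
\eta=2/p\le1/16 .
\]
Arrange $p$ groups of $M$ nodes in a ring, so that $n=p^3$. Each group is a clique
with link weights $\Omega$. Consecutive groups are joined by a complete bipartite
graph. One of its links is \emph{heavy}, with weight $2\epsilon M$. The other
$M^2-1$ links are \emph{light} and share the total weight $(1-\epsilon)M$ equally,
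so each has weight between $1/(2M)$ and $2/M$. Let $L_*$ be the Laplacian with all
$p$ heavy links broken.

\emph{Static vulnerability.} Fix $x$. Let $I_i$ be the power dissipated inside
group $i$, and $F_i$ the power in the light links between groups $i$ and $i+1$.
Let $o_i$ be the largest difference of values inside group $i$, and $d_i$ the
largest absolute difference between a value in group $i$ and one in group $i+1$.
Since $I_i$ is $\Omega M$ times the sum of squared deviations from the group mean,
we have $o_i^2\le2I_i/(\Omega M)$. For each light link $\{v,v'\}$ between the two
groups, $d_i\le|x_v-x_{v'}|+o_i+o_{i+1}$. Squaring and averaging over these links
gives $Md_i^2\le6F_i+3(I_i+I_{i+1})$. Hence
\begin{equation}\label{eq:d}
M\sum_id_i^2\le6\,x^TL_*x .
\end{equation}
The heavy links together therefore dissipate at most $12\epsilon\,x^TL_*x$. A
clique link dissipates at most $2I_i/M$, and a light link at most
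$12M^{-2}x^TL_*x$. Thus any $p$ links that are not heavy dissipate at most
$\eta\,x^TL_*x$. For all $u\in U$, it follows that
\begin{equation}\label{eq:robust}
L_u\succeq(1-\eta)L_*\succeq\frac{1-\eta}{1+12\epsilon}L_0\succeq(1-\theta)L_0 .
\end{equation}

\emph{Condition number.} The links between groups give each node a weighted degree
of at most $4M$, so their Laplacian has norm at most $8M$. Thus
$\|L_0\|\le\Omega M+8M\le7p^4$. A connected graph whose weights are at least $a$
has $\lambda_2\ge a/n^2$, as one sees from a path joining a largest and a smallest
value. Hence $\lambda_2(L_0)\ge\lambda_2(L_*)\ge1/(2p^8)$. Both $L_0$ and $L_*$
have condition number at most $14p^{12}\le p^{13}\le\kappa$.

\emph{The moving attack.} Let $C$, $g$, $T$, and $E$ be as in Lemma
\ref{lem:ring}. Reverse its signal, and call the resulting ring weights $a_i(t)$.
By Lemma \ref{lem:reverse}, there is a ring trajectory $z$ with
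\[
z(0)^TC^{-1}z(0)=E,\qquad\|z(0)\|^2\le4E,\qquad\|z(T)\|\ge4E/p ,
\]
where we used $\|C\|\le4$ and $\|g\|\le p/4$. Let $Y:\real^p\to\real^n$ be the
isometry that assigns the value $z_i/\sqrt M$ to every node of group $i$. Take
$x_0=Yz(0)$.

Consider the relaxed strategy that acts only on the heavy links, with
$u_i=(1+\epsilon-a_i)/(2\epsilon)\in[0,1]$. Let $X(t)$ be the resulting Laplacian
of the links between groups. Then $L_uY=XY$, and $Y^TXY$ is the ring Laplacian
with weights $a_i(t)$. The error $e=x-Yz$ satisfies
\[
\dot e=-L_ue-b,\qquad b=(I-YY^T)XYz,\qquad e(0)=0 .
\]
The cliques give $L_u\succeq\Omega M(I-YY^T)$. With $e^\perp=(I-YY^T)e$, we obtain
\[
\frac{d}{dt}\|e\|^2\le-2\Omega M\|e^\perp\|^2+2\|e^\perp\|\|b\|
\le\frac{\|b\|^2}{2\Omega M}.
\]
Moreover, $\|b\|^2\le8M\,z^TY^TXYz=-4M\frac{d}{dt}\|z\|^2$. Since $E\ge1/3$,
\[
\|e(T)\|^2\le8E/\Omega\le4E^2/p^2 .
\]
Thus $\|x(T)\|\ge2E/p$, and the utility earned on $[0,T]$ is at least
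$\frac T2\|x(T)\|^2\ge E^2/128$. Every subset of the heavy links is an admissible
action. By the Lie product formula, strategies with finitely many switches
approximate $x(T)$ arbitrarily well. One of them, extended by zero after $T$, has
\begin{equation}\label{eq:dyn}
J(u)\ge E^2/256 .
\end{equation}

\emph{Static strategies.} By \eqref{eq:d}, $YCY^T\preceq6L_*$. Therefore,
\[
x_0^TL_*^{-1}x_0=\sup_x\big(2\ip{z(0)}{Y^Tx}-x^TL_*x\big)\le6E .
\]
By \eqref{eq:robust}, every static strategy earns at most $2E$.

\emph{Ranking strategies.} Let $u'$ be a ranking strategy. Write
$L_{u'}=L_*+X_1-X_2$, where $X_1$ accounts for the unbroken heavy links and $X_2$
for the broken links that are not heavy. We have $0\preceq X_1\preceq L_*$ and
$0\preceq X_2\preceq\eta L_*$. Breaking all the heavy links is admissible, so the
ranking rule ensures that $x^TL_{u'}x\le x^TL_*x$ at almost every time. Hence
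\[
\|L_*^{-1/2}X_1x\|^2\le x^TX_1x\le x^TX_2x\le\eta\,x^TL_*x ,
\]
and consequently
\[
\|L_*^{-1/2}(L_{u'}-L_*)x\|\le\delta'\|L_*^{1/2}x\|,\qquad
\delta':=2\sqrt\eta\le\tfrac12 .
\]
By Lemma \ref{lem:reflect}, this trajectory solves \eqref{eq:sys} with symmetric
matrices between $(1-\delta')L_*$ and $(1+\delta')L_*$. Their ratio $K'$ is at
most $3$, and $\gamma(K')\le\delta'^2=8/p$. Theorem \ref{thm:upper} now gives
\[
J(u')\le3\,(p^{13})^{8/p}\cdot12E\le C_0E,
\]
where $C_0\ge2$ is an absolute constant.

Comparing with \eqref{eq:dyn}, we have $J(u)/J(u')\ge E/(256C_0)$ for both kinds
of strategy $u'$. Finally, $E\ge\frac13\exp(\theta^2N/6336)$ and
$N\ge\ln\kappa/(13\ln8)-2$, which proves the claim.\hfill$\square$

\subsection{Technical Results}
\begin{lemma}\label{lem:reflect}
Let $a<b$, $y\ne0$, and $f=w-\frac{a+b}2y$. Suppose that
$\|f\|\le\frac{b-a}2\|y\|$, or equivalently that $\ip{w-ay}{w-by}\le0$. Then
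$w=Ay$ for a symmetric $A$ with $aI\preceq A\preceq bI$. On the set where
$\ip{f}{y}<0$, the matrix $A$ can be chosen to depend continuously on $(y,w)$.
\end{lemma}
\begin{proof}
Take $A=\frac{a+b}2I+\frac{\|f\|}{\|y\|}Z$, where $Z$ is the reflection that
exchanges $y/\|y\|$ and $f/\|f\|$. If $f=0$ or these unit vectors coincide, take
$Z=I$. Neither exception occurs when $\ip{f}{y}<0$.
\end{proof}

\begin{lemma}\label{lem:reverse}
Let $L$ be the Laplacian of a connected graph. Suppose that a Laplacian signal on
$[0,T]$ takes $g\in\mH$ to a state $g'$ with $\ip{g'}{Lg'}=E>0$. Then $x_0=Lg'$
satisfies $x_0^TL^{-1}x_0=E$, and its trajectory under the reversed signal has
$\|x(t)\|\ge E/\|g\|$ on $[0,T]$.
\end{lemma}
\begin{proof}
The first claim is immediate. If $\Phi$ is the transition matrix, that of the
reversed signal is $\Phi^T$. Thus $\ip{g}{x(T)}=\ip{\Phi g}{Lg'}=E$. The second
claim follows because $\|x\|$ is nonincreasing.
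\end{proof}

The last lemma modulates a ring at a lacunary sequence of frequencies. This is a
Riesz product construction, in the spirit of the singular parabolic measures of
\cite{FK}.

\begin{lemma}\label{lem:ring}
Let $0<\epsilon<1$, $N\ge1$, and $p=4\cdot8^N$. Let $C$ be the Laplacian of the
ring $\mathbb Z_p$ with unit weights. There are a state $g$ with zero sum and
$\|g\|\le p/4$, and a signal of ring weights in $[1-\epsilon,1+\epsilon]$ of
duration $T\ge p^2/256$, such that the resulting state $g'$ satisfies
\[
E:=\ip{g'}{Cg'}\ge\tfrac13\exp(\epsilon^2N/11).
\]
\end{lemma}
\begin{proof}
Let $a_i$ be the weight of the link $\{i,i+1\}$, and let $y_i$ be the difference
across it. Then $\dot y=-C\,\mathrm{diag}(a)\,y$, and $E=\|y(T)\|^2$. In the
unitary Fourier basis, $C$ has eigenvalues $c(\xi)=4\sin^2(\pi\xi/p)$, and
\[
16\xi^2/p^2\le c(\xi)\le4\pi^2\xi^2/p^2\qquad\text{for }|\xi|\le p/2 .
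\]
Choose $g$ with $y_i=\sqrt{2/p}\,\cos(2\pi i/p)$. Then $\hat y(\pm1)=1/\sqrt2$,
the other coefficients vanish, and $\|g\|^2=1/c(1)\le p^2/16$.

For $j=1,\dots,N$, let $\omega_j=8^j$ and apply the weights
$a_i=1-\epsilon\cos(2\pi\omega_ji/p)$ for a time $\tau_j=p^2/(4\omega_j^2)$. The
first stage alone lasts $p^2/256$. During stage $j$,
\[
\frac{d}{dt}\hat y(\xi)=-c(\xi)\hat y(\xi)
+\frac\epsilon2c(\xi)\big(\hat y(\xi-\omega_j)+\hat y(\xi+\omega_j)\big).
\]
The couplings are nonnegative, so all the coefficients remain nonnegative. Let
$\hat y_j$ denote the coefficients at the end of stage $j$, and $\hat y_0$ the
initial ones. Dropping nonnegative terms gives
\begin{align*}
\hat y_j(\xi)&\ge e^{-c(\xi)\tau_j}\,\hat y_{j-1}(\xi),\\
\hat y_j(\xi\pm\omega_j)&\ge\frac\epsilon2
\big(1-e^{-c(\xi\pm\omega_j)\tau_j}\big)e^{-c(\xi)\tau_j}\,\hat y_{j-1}(\xi).
\end{align*}

For $\sigma\in\{-1,0,1\}^N$, put $\xi_j=1+\sum_{i\le j}\sigma_i\omega_i$. Since
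$|\xi_{j-1}|\le\omega_j/7$, we have $\omega_j/2\le|\xi_{j-1}\pm\omega_j|<p/2$. In
particular, $c(\xi_{j-1}\pm\omega_j)\tau_j\ge1$, and distinct $\sigma$ give
distinct $\xi_N$ modulo $p$. Let $q=\epsilon^2/11$, which is less than
$\epsilon^2(1-e^{-1})^2/4$. By Parseval's identity,
\[
E\ge\frac12\sum_\sigma q^{\|\sigma\|_1}
\exp\Big(-2\pi^2\sum_{j=1}^N\frac{\xi_{j-1}^2}{\omega_j^2}\Big).
\]
This sum equals $(1+2q)^N$ times an expectation over independent $\sigma_j$, each
of which takes either value $\pm1$ with probability $q/(1+2q)$. Under this law,
$\Ex\,\xi_{j-1}^2\le1+2q\omega_j^2/63$, and so
\[
2\pi^2\sum_{j=1}^N\frac{\Ex\,\xi_{j-1}^2}{\omega_j^2}
\le\frac{2\pi^2}{63}(1+2qN)\le\frac{1+2qN}3 .
\]
Jensen's inequality and the bound $\ln(1+2q)\ge5q/3$, valid for $q\le1/6$, yield
$E\ge\frac12e^{-1/3}e^{qN}\ge\frac13e^{qN}$.
\end{proof}

\end{document}
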